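# Minimax Regret Optimization Is Rate Optimal for Every Weight Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how the difficulty of learning under distribution shift depends on the family of shifts. Each test distribution reweights the training distribution by a member of a known class $\mathcal W$, and the learner seeks small worst-case regret. General bounds pay $\ln|\mathcal W|$, although some infinite classes cost nothing. We identify a complexity measure that governs the optimal distribution-free rate for *every* class of weights bounded above and below. If some learner guarantees excess worst-case regret $(D/n)^\alpha$ at all sample sizes $n$, even just for choosing among three models, then so does empirical Minimax Regret Optimization (MRO), up to logarithms and a power of the weight bound. Under covariate shift, the measure is the Rademacher complexity of $\mathcal W$. Our main tool is an inverse theorem of independent interest: for every bounded function class, the empirical supremum estimates the population supremum at the optimal polynomial rate.

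## 1 Introduction

A model is often deployed on a population that differs from the one on which it was trained. A common response is to specify a family of plausible test distributions and to optimize against the worst of them. Distributionally Robust Optimization (DRO) does this for the risk. Minimax Regret Optimization (MRO), introduced by Agarwal and Zhang (2022), does it for the regret, which is less sensitive to differences in noise level. In both cases a larger family gives more protection, and one would like to know how much data that protection costs.

In this paper, we ask this question for an arbitrary family. Let the test distributions be reweightings of the training distribution $P$ by functions $w\in\mathcal W$, and let $\mathrm{Reg}_P(f)$ be the worst-case regret of a model $f\in\mathcal F$. For weights bounded by $B$, Agarwal and Zhang show that the empirical MRO solution satisfies
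$$
\mathrm{Reg}_P(\hat f_{\rm MRO})-\min_{f\in\mathcal F}\mathrm{Reg}_P(f)=\mathcal O\left(B\sqrt{\frac{\ln|\mathcal F|+\ln|\mathcal W|}{n}}\right).
$$
They suspect that the dependence on $\mathcal W$ is unavoidable in general. They also observe that it disappears for certain very large classes of joint shifts, by an argument that fails for covariate shift. They leave the correct scaling with the weight class open.

One hard example would not settle this question, because easy and hard classes can be equally large. A uniform convergence bound would not settle it either, because uniform convergence fails for some easy classes. Moreover, the learner never has to identify the worst shift. It only needs the worst-case regret of each model, and estimating one number can be much easier than learning. A better algorithm might therefore have a better exponent than empirical MRO on some classes. We show that this never happens.

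**Our contributions.**

1. We define a complexity $\mathfrak C_n$ of the weight class, which measures how much the empirical adversary overfits. It bounds the error of empirical MRO from above (Theorem 1). Our main result is a converse for every weight class and every learner (Theorem 2). It loses only logarithms in $n$, so it determines the optimal exponent. Both results also hold for DRO.

2. We prove the same converse for estimating $\sup_{g\in\mathcal G}\mathbb E_P\,g$, for every bounded class $\mathcal G$ (Theorem 3). If the empirical supremum has worst-case bias $\Theta(n^{-\alpha})$ with $\alpha<1/2$, then every estimator has error $\Omega((n\ln n)^{-\alpha})$. This is best possible up to constants.

3. Under covariate shift, we show that the optimal rate is given by the Rademacher complexity of $\mathcal W$ (Corollary 2). No family of covariate shifts admits the shortcut available for joint shifts.

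4. We show that $\mathcal W$ admits a polynomial rate exactly when, on every finite set of examples, a subclass of quasi-polynomial size is nearly as adversarial as $\mathcal W$ (Theorem 4 and Corollary 3).

### 1.1 Related Work

The statistical theory of DRO has mostly been developed one family at a time. Duchi and Namkoong (2021) and Aigner-Horev et al. (2026) treat Cressie–Read balls. Duchi et al. (2020) give nonparametric upper and lower bounds for latent covariate mixtures with smooth conditional risks. For regret, Mo et al. (2024) study heterogeneous subgroups, and Nietert and Kuhn (2026) study Wasserstein shifts in linear regression. We know of no earlier lower bound that gives the optimal exponent for an arbitrary weight class.

The closest techniques come from functional estimation. Priors with matching moments go back to Lepski et al. (1999), and were developed for discrete distributions by Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Near-optimality of plug-in estimation is known for Wasserstein distances (Niles-Weed and Rigollet, 2022) and Besov metrics (Liang, 2019). Like ours, the construction of Niles-Weed and Rigollet places atoms at random locations. Both of these works use the geometry of the particular metric to separate the two priors.

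For general classes, Blais et al. (2021) obtain testing lower bounds under a condition on shattered sets. The Rademacher lower bounds of Gollakota et al. (2023) and Bun et al. (2026) lose a square root in the sample size. Aiyer et al. (2026) give a qualitative dichotomy for integral probability metrics in terms of the fat-shattering dimension. Our new step is to separate the priors using only convexity. This compares the bias with itself at smaller sample sizes and loses no polynomial factor. The resulting recursion resembles the inverse theorems for Bernstein polynomials of Berens and Lorentz (1972).

Section 6 uses the boosting argument of Trevisan et al. (2009). Related regularity arguments describe the structure of sample-testable properties (Blais and Yoshida, 2019; Dwork and Tankala, 2025).

## 2 Setting

The learner observes $z_1,\dots,z_n$ drawn independently from an unknown distribution $P$ on $\mathcal Z$, and $\hat P_n$ denotes their empirical distribution. To avoid measurability issues, $\mathcal Z$ is countable, with at least two points. No constant depends on its size. We write $P[g]=\sum_zP(z)g(z)$ and $\bar n=n\ln(en)$. The notation $\mathcal O(\cdot)$ hides universal constants, except in statements about the asymptotic order for a fixed class.

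**Assumption 1 (Bounded importance weights).** $\mathcal W$ is a nonempty set of functions $w:\mathcal Z\to[1,B]$.

A weight $w$ defines the test distribution $P_w$, and the class defines a worst-case mean:
$$
P_w[h]=\frac{P[wh]}{P[w]},\qquad \rho_P(h)=\sup_{w\in\mathcal W}P_w[h].
$$

**A distribution-free formulation.** Agarwal and Zhang fix a training distribution with $P[w]=1$ and assume that the density ratios are at most $B$. We fix $\mathcal W$ and let $P$ be arbitrary, so we normalize explicitly, and the learner is not told the normalizers. The ratio $w/P[w]$ is at most $B$ for all $P$ exactly when $\sup w\le B\inf w$. After rescaling, this is Assumption 1.

Each model $f$ in a finite class $\mathcal F$ has a loss $\ell_f:\mathcal Z\to[0,1]$. The worst-case regret and the empirical MRO estimator are
$$
\mathrm{Reg}_P(f)=\sup_{w\in\mathcal W}\Big\{P_w[\ell_f]-\min_{f'\in\mathcal F}P_w[\ell_{f'}]\Big\}=\max_{f'\in\mathcal F}\rho_P(\ell_f-\ell_{f'}),
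\qquad
\hat f_{\rm MRO}\in\arg\min_{f\in\mathcal F}\mathrm{Reg}_{\hat P_n}(f).
$$

**Example 1 (Covariate shift).** Here $\mathcal Z=\mathcal X\times\mathcal Y$ with $|\mathcal Y|\ge2$, and each $w$ depends only on $x$. For instance, $\mathcal W$ may consist of Lipschitz functions, or of the weights $1+(B-1)\mathbf 1_G$ that emphasize one group $G$ from a given collection.

**Example 2 (Covariate shift with hidden selection).** Given a class $\mathcal W_0$ as in Example 1, let $\mathcal W=\{w_0v: w_0\in\mathcal W_0,\ v:\mathcal Z\to[1,\Gamma]\}$. The arbitrary factor $v$ models bounded selection bias, which may depend on the label.

**Minimax risk and complexity.** To isolate the cost of $\mathcal W$, we consider very small model classes:
$$
\mathfrak M_n=\sup_{|\mathcal F|\le3}\ \inf_{\hat f}\ \sup_P\ \mathbb E\Big[\mathrm{Reg}_P(\hat f)-\min_{f\in\mathcal F}\mathrm{Reg}_P(f)\Big].
$$
The outer supremum ranges over all choices of at most three loss functions. The learner $\hat f$ takes values in $\mathcal F$, may be randomized, and may be tailored to $\mathcal W$, $\mathcal F$ and $n$. We compare $\mathfrak M_n$ with
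$$
\mathfrak C_n=\sup_P\ \sup_{h:\mathcal Z\to[0,1]}\big\{\mathbb E\,\rho_{\hat P_n}(h)-\rho_P(h)\big\}\ \ge0 .
$$
Unlike a uniform deviation, $\mathfrak C_n$ ignores weights whose empirical means are inaccurate but never competitive.

## 3 Matching Regret Bounds for Arbitrary Weight Classes

We begin with the upper bound, which uses only standard concentration.

**Theorem 1.** *Under Assumption 1, for every $P$ and every finite $\mathcal F$, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_P(\hat f_{\rm MRO})\le\min_{f\in\mathcal F}\mathrm{Reg}_P(f)+2\mathfrak C_n+\mathcal O\left(B\sqrt{\frac{\ln(2|\mathcal F|/\delta)}{n}}\right).
$$
*In particular, $\mathfrak M_n\le2\mathfrak C_n+\mathcal O(B/\sqrt n)$.*

As usual, an infinite $\mathcal F$ can be replaced by an $\ell_\infty$ cover of its losses. Our main result is the converse.

**Theorem 2.** *Under Assumption 1, $\mathfrak M_n=\Omega(1/(B\sqrt n))$, and for all $n,N\ge1$,*
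$$
\mathfrak C_N\le\mathcal O(B^5)\Big(\mathfrak M_n+\max_{k\le\bar n}\sqrt{k/N}\;\mathfrak C_k\Big),\tag{1}
$$
$$
\mathfrak C_N\le\mathcal O\big(B^5\ln^{5/2}(eN)\big)\max_{k\le N}\sqrt{k/N}\;\mathfrak M_k.\tag{2}
$$

Inequality (1) says that any overfitting which fails to decay at the parametric rate beyond $n\ln n$ samples must be paid by every learner with $n$ samples. Inequality (2) transfers guarantees from an arbitrary learner to MRO. The next corollary spells out the consequences.

**Corollary 1.** *Under Assumption 1, the following hold.*

1. *$\mathfrak M_n\to0$ if and only if $\mathfrak C_n\to0$.*
2. *Suppose that $\mathfrak M_n\le(D/n)^\alpha$ for all $n$, where $D,\alpha>0$. Then $\mathfrak C_n\le\mathcal O(B^5\ln^{5/2}(en))\,(D/n)^\alpha$ for all $n$.*
3. *If $\mathfrak C_n=\Theta(n^{-\alpha})$ with $0<\alpha<1/2$, then $\mathfrak M_n=\mathcal O(n^{-\alpha})$ and $\mathfrak M_n=\Omega((n\ln n)^{-\alpha})$.*

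The constant in the second statement is universal. Together with Theorem 1, it shows that MRO matches both the exponent $\alpha$ and the dimension-like parameter $D$ of any competing guarantee, without knowing either.

**Comparison with DRO.** Theorems 1 and 2 remain true when worst-case regret is replaced by the worst-case risk $\rho_P(\ell_f)$, with the same $\mathfrak C_n$. The appendices give the changes. For general bounded losses, the two criteria therefore pay the same price for a weight class.

*Sketch of the proof of Theorem 2.* After dividing each weight by its value at a reference point $z_0$, the excess of $\rho_Q(h)$ over a given level is comparable to a convex functional of $Q$. Section 4 supplies indistinguishable priors that separate this functional. Adding mass at $z_0$ turns this into a separation between two intervals of possible test means. For any two different intervals, there is a problem with at most three models whose minimax regret solutions differ. Appendix C has the full proof.

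## 4 Optimal Rates for Estimating a Supremum

Let $\mathcal G$ be any nonempty class of functions $\mathcal Z\to[-1,1]$, and let $\Phi(P)=\sup_{g\in\mathcal G}P[g]$. Define
$$
b_n=\sup_P\big\{\mathbb E\,\Phi(\hat P_n)-\Phi(P)\big\},\qquad
e_n=n^{-1/2}+\inf_T\sup_P\mathbb E\,|T(z_1,\dots,z_n)-\Phi(P)|.
$$
By bounded differences, the plug-in estimator $\Phi(\hat P_n)$ has error at most $b_n+\mathcal O(n^{-1/2})$.

**Theorem 3.** *For every $\mathcal G$ and all $n,N\ge1$,*
$$
b_N=\mathcal O\Big(e_n+\max_{k\le\bar n}\sqrt{k/N}\;b_k\Big),\qquad
b_N=\mathcal O\Big(\ln^{5/2}(eN)\max_{k\le N}\sqrt{k/N}\;e_k\Big).
$$
*Consequently, if $b_n=\Theta(n^{-\alpha})$ with $0<\alpha<1/2$, then $e_n=\Omega((n\ln n)^{-\alpha})$.*

The theorem covers the optimal value of any bounded stochastic program, and the distance to a fixed measure in any bounded integral probability metric. For the Wasserstein-1 distance in dimension $p\ge3$, it recovers the $(n\ln n)^{-1/p}$ bound of Niles-Weed and Rigollet (2022). With $\mathcal G=\{w(\ell_f-\ell_{f'})/B: w\in\mathcal W,f'\in\mathcal F\}$, it applies to evaluating the unnormalized objective of Agarwal and Zhang, for each fixed model and loss, even if the weights can vanish.

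**Sharpness of the logarithm.** For $0<\alpha<1/2$, the power sum $\sum_zP(z)^{1+\alpha}$ is the supremum of its tangent planes and so has the form $\Phi$. Its plug-in rate is $n^{-\alpha}$ and its minimax rate is $(n\ln n)^{-\alpha}$ (Jiao et al., 2015, 2017). The last assertion of Theorem 3 therefore cannot be improved.

**The roles of the maxima and of convexity.** On $\mathcal Z=\{1,\dots,k\}$, consider the convex functional $\Phi_k(P)=\frac1k\sum_z(1-P(z))^k$. The fraction of symbols missing from a batch of $k$ samples estimates it without bias and with variance at most $1/k$. Averaging over batches gives error $\mathcal O(n^{-1/2})$ for $n\ge k$. On the other hand, at the uniform distribution $P^\circ$, a second-order Taylor expansion gives
$$
\Phi_k(\hat P_N)-\Phi_k(P^\circ)=(1+o_{\mathbb P}(1))\frac{k}{2eN}\qquad\text{as } k\to\infty,\ \frac{N}{k\ln k}\to\infty .
$$
Taking $N\approx k\ln^2k$ shows that $b_N$ and $e_N$ need not be comparable at a single sample size. This is why maxima appear in Theorem 3.

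Now truncate, and consider $\min\{\Phi_k(P)-\Phi_k(P^\circ),k^{-1/2}\}$. This functional is Lipschitz but not convex. It can be estimated with error $\mathcal O(n^{-1/2})$ for all $n$, by reporting zero when $n<k$. Yet its plug-in error at $N\approx k^{3/2}$ is of order $N^{-1/3}$. So Theorem 3 is false without convexity.

*Sketch of the proof of Theorem 3.* An empirical distribution of size $t$ has $t$ random atoms of mass $1/t$. Compare it with a distribution that spreads half its mass as $P$ and puts the rest on $t/4$ random atoms of mass $2/t$. Two draws hit the same atom equally often in both cases. After small corrections that match higher moments, about $t/\ln t$ samples cannot tell the two apart. By convexity, the second has bias at most $\frac12b_{t/4}$. Hence every estimator pays roughly $b_t-\frac12b_{t/4}$. This difference vanishes for $b_t\propto t^{-1/2}$, and is a constant fraction of $b_t$ for every slower power law. Appendix B has the full proof.

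## 5 Covariate Shift and Joint Shift

With independent uniform signs $\sigma_i$, define the Rademacher complexity
$$
\mathfrak R_n(\mathcal W)=\sup_P\ \mathbb E\sup_{w\in\mathcal W}\frac1n\sum_{i=1}^n\sigma_iw(z_i).
$$

**Proposition 1.** *Under Assumption 1, $\mathfrak C_n\le2\mathfrak R_n(\mathcal W)+B/\sqrt n$. In Example 1, we also have $\mathfrak R_n(\mathcal W)\le2B\,\mathfrak C_n+B^2/\sqrt n$. In Example 2, we have $\mathfrak C_n\le2\Gamma\,\mathfrak R_n(\mathcal W_0)+B/\sqrt n$.*

**Corollary 2.** *For every class of covariate shifts satisfying Assumption 1, Corollary 1 holds with $\mathfrak R_n(\mathcal W)$ in place of $\mathfrak C_n$ and $B^6$ in place of $B^5$.*

Standard Rademacher estimates now become lower bounds for robust learning. Fix $B\ge2$.

- For 1-Lipschitz weights on the rational points of $[0,1]^p$ with $p\ge3$, we have $\mathfrak R_n=\Theta(n^{-1/p})$. Choosing among three models thus has minimax risk between $(n\ln n)^{-1/p}$ and $n^{-1/p}$, up to constants.
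- For any collection of groups with VC dimension $d\geq 1$, we have $\mathfrak R_n=\mathcal O(B\sqrt{d/n})$ and $\mathfrak R_d=\Omega(1)$. The least $D$ such that $\mathfrak M_n\le\sqrt{D/n}$ for all $n$ thus lies between $d/\ln^5(ed)$ and $d$, up to factors polynomial in $B$.

Example 2 behaves differently. If $\Gamma>1$ and $\mathcal Z$ is infinite, its Rademacher complexity does not decay at all. Nevertheless, only its covariate component enters the bound on $\mathfrak C_n$.

## 6 The Effective Size of a Weight Class

We now relate $\mathfrak C_n$ to cardinality. Given a finite set $S\subseteq\mathcal Z$ and $h:S\to[0,1]$, call $\mathcal V\subseteq\mathcal W$ *$\epsilon$-sufficient* if
$$
\max_{v\in\mathcal V}Q_v[h]\ge\rho_Q(h)-\epsilon\quad\text{for every distribution }Q\text{ on }S .
$$
Let $\mathcal N(\epsilon,m)$ be the size of the smallest such subclass, maximized over $h$ and $|S|\le m$. A sufficient subclass need not approximate the other weights. It only has to do as much harm. Taking a union over pairs of models gives a subclass that preserves all worst-case regrets on $S$ to within $2\epsilon$.

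**Theorem 4.** *Under Assumption 1, if $\mathfrak C_n\le\epsilon$ and $n\ge B^2/\epsilon^2$, then for all $m\ge2$,*
$$
\ln\mathcal N(6\epsilon,m)\le8B^2n\,\epsilon^{-2}\ln^2m .
$$
*Conversely, for every $n$,*
$$
\mathfrak C_n\le\sum_{k\in\{n,2n,4n,\dots\}}\ \inf_{\epsilon>0}\left\{\epsilon+B\sqrt{\frac{2\ln(2\mathcal N(\epsilon,2k))}{k}}\right\}.
$$

**Corollary 3.** *We have $\mathfrak M_n=\mathcal O(n^{-\alpha})$ for some $\alpha>0$ if and only if there are $A,c>0$ such that $\ln\mathcal N(\epsilon,m)\le A\epsilon^{-c}\ln^2m$ for all $\epsilon\in(0,1)$ and $m\ge2$. If $D\geq 1$ and $\mathfrak M_n\le\sqrt{D/n}$ for all $n$, then $\ln\mathcal N(\epsilon,m)\le\widetilde{\mathcal O}(D/\epsilon^4)\ln^2m$, where $\widetilde{\mathcal O}$ hides powers of $B$ and $\ln(eD/\epsilon)$.*

This gives a class-by-class version of the dependence that Agarwal and Zhang suspected. At fixed accuracy, a learner can replace $\ln|\mathcal W|$ by $D$ only if, on each finite domain, all but $\exp(\widetilde{\mathcal O}(D)\ln^2m)$ of the weights are redundant.

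## 7 Conclusion

We have shown that the overfitting of the empirical adversary determines the optimal polynomial rate of robust learning, for every class of weights bounded above and below. Under covariate shift, this is the rate of uniform convergence over the weights.

We have not optimized the powers of $B$ or the logarithm in (2), and Theorem 2 does not cover weights that vanish. Our lower bounds are worst-case over training distributions and bounded losses. They leave room for faster rates when the covariate marginal is known or the loss has curvature, and a theory for every weight class in those settings remains open.

## References

- A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.
- E. Aigner-Horev, D. Rosenberg and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.
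- S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
- H. Berens and G. G. Lorentz. Inverse theorems for Bernstein polynomials. *Indiana Univ. Math. J.*, 1972.
- E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- E. Blais and Y. Yoshida. A characterization of constant-sample testable properties. *Random Structures & Algorithms*, 2019.
- M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- J. Duchi, T. Hashimoto and H. Namkoong. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982, 2020.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.
- C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. Preprint, 2025.
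- A. Gollakota, A. Klivans and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- J. Jiao, K. Venkat, Y. Han and T. Weissman. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.
- W. Mo, W. Tang, S. Xue, Y. Liu and J. Zhu. Minimax regret learning for data with heterogeneous subgroups. arXiv:2405.01709, 2024.
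- S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## Appendix A. Proof of Theorem 1

Throughout the appendices, Lipschitz constants refer to the $\ell_1$ distance between measures, and $x_\pm=\max(\pm x,0)$. For distributions $P$ and $Q$,
$$
Q_w[h]-P_w[h]=\frac{(Q-P)\big[w\,(h-P_w[h])\big]}{Q[w]},\qquad Q[w]\ge1.\tag{3}
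$$
If $h$ takes values in an interval of length $\omega$, this has two consequences.

**(F1)** The maps $P\mapsto P_w[h]$ and $P\mapsto\rho_P(h)$ are $B\omega$-Lipschitz.

**(F2)** The error $|(\hat P_n)_w[h]-P_w[h]|$ is at most the absolute value of an average of $n$ independent centered variables bounded by $B\omega$. Its expectation is thus at most $B\omega/\sqrt n$. Taking $w$ arbitrarily close to optimal for $P$ gives $\mathbb E(\rho_{\hat P_n}(h)-\rho_P(h))_-\le B\omega/\sqrt n$.

Let $f^\star$ minimize $\mathrm{Reg}_P$, and let $\eta=CB\sqrt{\ln(2|\mathcal F|/\delta)/n}$ for a large universal $C$. A difference of losses lies in $[-1,1]$, so the bias of its empirical worst-case mean is at most $2\mathfrak C_n$. By (F1), McDiarmid's inequality and a union bound over $f'$, with probability at least $1-\delta/2$,
$$
\mathrm{Reg}_{\hat P_n}(f^\star)\le\mathrm{Reg}_P(f^\star)+2\mathfrak C_n+\eta .
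$$
For each $f$, fix one pair $(w,f')$ that attains $\mathrm{Reg}_P(f)$ to within $1/n$. By (F2), Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $\mathrm{Reg}_P(f)\le\mathrm{Reg}_{\hat P_n}(f)+\eta$ for all $f$. On both events,
$$
\mathrm{Reg}_P(\hat f_{\rm MRO})\le\mathrm{Reg}_{\hat P_n}(f^\star)+\eta\le\mathrm{Reg}_P(f^\star)+2\mathfrak C_n+2\eta .
$$
Integrating over $\delta$ bounds $\mathfrak M_n$. For DRO, omit the comparator $f'$. ∎

## Appendix B. Proof of Theorem 3

The *$n$-sample law* of a random distribution $Q$ is the law of $n$ conditionally independent draws from $Q$. Call a pair of random distributions $(Q_0,Q_1)$ *$n$-confusable* if:

1. $\mathbb E Q_0=\mathbb E Q_1$;
2. their $n$-sample laws are within total variation distance $1/10$;
3. $\mathbb E|F(Q_i)-\mathbb EF(Q_i)|\le n^{-1/2}$ for $i=0,1$ and every 1-Lipschitz functional $F$.

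Define
$$
\gamma_n=n^{-1/2}+\sup\big\{\mathbb E\Phi(Q_1)-\mathbb E\Phi(Q_0):(Q_0,Q_1)\text{ is }n\text{-confusable}\big\}\ \ge n^{-1/2}.
$$
We first bound the bias in terms of $\gamma_n$. Appendix C reuses these bounds.

### B.1 Two distributions of atom sizes

**Lemma 1.** *There is a universal $C_1$ with the following property. For every integer $L\ge2$ and all $0<s\le a/10$, there are finitely supported distributions $\lambda_0$ on $\{0\}\cup[2s,L^2a]$ and $\lambda_1$ on $[s,L^2a]$ whose moments agree up to order $L$, and*
$$
\sum_x\sqrt{x\lambda_0(x)}\le\sqrt s\,\big(1+C_1\sqrt{s/a}\big).
$$

*Proof.* Let $\theta=s/a$ and $Y=\{2\}\cup\{j^2:1\le j\le L\}$, so that $\sum_{y\in Y}1/y\le3$. List the nodes $\{0,s,2s\}\cup\{ya:y\in Y\}$ in increasing order as $x_0,x_1,\dots,x_{L+3}$. For a node $x$, put
$$
c(x)=\frac{2s^2\prod_{y\in Y}(ya)}{\prod_{x_k\ne x}|x-x_k|}.
$$
The sum $\sum_k(-1)^kc(x_k)q(x_k)$ is a multiple of the divided difference of $q$ at these nodes. It therefore vanishes for every polynomial $q$ of degree at most $L$. In particular, the even-indexed and odd-indexed nodes have the same total weight $M$. Let $\lambda_0$ and $\lambda_1$ equal $c/M$ on the even and odd nodes, respectively. They have the required supports and moments.

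For $i=0,1,2$, we have $c(is)=\binom2i\prod_y(1-i\theta/y)^{-1}$. Hence $M\ge c(s)\ge2$ and $\lambda_0(2s)\le\frac12(1+\mathcal O(\theta))$. For the other nodes,
$$
c(ya)=\frac{2\theta^2}{(y-\theta)(y-2\theta)}\prod_{y'\in Y\setminus\{y\}}\frac{y'}{|y'-y|}.
$$
For $y=2$, the product is at most $\prod_{j\ge2}(1-2/j^2)^{-1}=\mathcal O(1)$. For $y=j^2$, it equals
$$
\frac{2}{|j^2-2|}\cdot\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le\frac8y .
$$
Thus $\lambda_0(ya)=\mathcal O(\theta^2/y^3)$, and
$$
\sum_x\sqrt{x\lambda_0(x)}\le\sqrt s\,(1+\mathcal O(\theta))+\mathcal O(\theta\sqrt a)\sum_y\frac1y=\sqrt s\,\big(1+\mathcal O(\sqrt\theta)\big).\qquad∎
$$

### B.2 A recursion for the bias

Fix $P$. Subtracting the constant $\Phi(P)$ from every $g$ changes neither the bias nor $\gamma_n$. In B.2 and B.3 we may therefore assume that $\Phi(P)=0$ and $|g|\le2$.

Extend $\Phi(\mu)=\sup_g\mu[g]$ to finite measures. It is subadditive, positively homogeneous and 2-Lipschitz. Let $\Pi_u$ be a Poisson process on $\mathcal Z$ with intensity $uP$, viewed as a counting measure, and set
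$$
\beta(u)=\frac{\mathbb E\,\Phi(\Pi_u)}{\sqrt u},\qquad\beta^*(t)=\sup_{0<u\le t}\beta(u).
$$
Jensen's inequality and boundedness give $0\le\beta(u)\le2\sqrt u$.

For $u'\le u$, we can obtain $\Pi_{u'}$ by keeping each point of $\Pi_u$ with probability $u'/u$. Under this coupling,
$$
\mathbb E[\Pi_{u'}/u'\mid\Pi_u]=\Pi_u/u.\tag{4}
$$
By Jensen's inequality again, $\beta(u)/\sqrt u$ is nonincreasing.

**Lemma 2.** *There is a universal $C_0\geq 1$ such that, for all $n\ge1$ and $t\ge C_0\bar n$,*
$$
\beta(t)\le\Big(1+\sqrt{C_0\bar n/t}\Big)\beta^*(t/2)+\sqrt t\,\gamma_n .
$$

*Proof.* Put $m=100n$, $L=\lceil\log_2(100m)\rceil$, $a=1/(12mL)$ and $s=1/t$. Choose $C_0$ so that $C_0\bar n\ge12mL\max(10,C_1^2)$ for all $n$. Then Lemma 1 applies and gives
$$
\sum_x\sqrt{x\lambda_0(x)}\le t^{-1/2}\Big(1+\sqrt{C_0\bar n/t}\Big).\tag{5}
$$
The common mean $v$ of $\lambda_0$ and $\lambda_1$ is at most the square of this sum, so $v\le4/t$. Also, $t\ge4m\geq 64n$.

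Using an independent Poisson process for each positive $x$ in the support of $\lambda_i$, define
$$
\mu_i=\lambda_i(0)P+\sum_{x>0}x\,\Pi_{\lambda_i(x)/x},\qquad Q_i=\frac{\mu_i}{|\mu_i|},
$$
with $Q_i=P$ if $\mu_i=0$. The total mass $|\mu_i|$ has mean $1$ and variance $v$. Since $\|Q_i-\mu_i\|_1=\big||\mu_i|-1\big|$, we get
$$
\mathbb E\|Q_i-\mu_i\|_1\le\sqrt v.\tag{6}
$$
We now check that $(Q_0,Q_1)$ is $n$-confusable.

*Means.* Given the number of atoms of each size, their locations are independent draws from $P$. Hence $\mathbb EQ_i=P$.

*Concentration.* We use the Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18). For a Poisson process $\Pi$ with intensity $\Lambda$ and a square-integrable $H(\Pi)$, it states that
$$
\operatorname{Var}H(\Pi)\le\int\mathbb E\big(H(\Pi+\delta_y)-H(\Pi)\big)^2\,\Lambda(dy).
$$
Extend a 1-Lipschitz $F$ to a 1-Lipschitz function on all finite measures. Adding an atom of size $x$ changes it by at most $x$, so
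$$
\operatorname{Var}F(\mu_i)\le\sum_{x>0}x^2\,\frac{\lambda_i(x)}{x}=v.
$$
With (6), this gives $\mathbb E|F(Q_i)-\mathbb EF(Q_i)|\le4\sqrt v\le n^{-1/2}$.

*Sample laws.* Given $\mu_i$, observe a Poisson process with intensity $m\mu_i$. Each atom of size $x$ contributes a cluster of $\mathrm{Poisson}(mx)$ copies of its location, and the term $\lambda_i(0)P$ contributes clusters of size one. By the marking theorem, the nonempty clusters form a Poisson process of pairs (size $k$, location $z$) with intensity $\nu_i(k)P(z)$, where
$$
\nu_i(k)=\sum_x\lambda_i(x)\frac{m^kx^{k-1}e^{-mx}}{k!},\qquad k\ge1,
$$
and $0^0=1$. Expand the exponential. Powers $x^d$ with $d\le L$ cancel between $i=0$ and $i=1$, and the higher moments differ by at most $(L^2a)^d$. Since $mL^2a=L/12$,
$$
\sum_k|\nu_0(k)-\nu_1(k)|\le m\sum_{d>L}\Big(\frac L{12}\Big)^d\sum_{k=1}^{d+1}\frac1{k!\,(d+1-k)!}\le m\sum_{d>L}\frac{(L/6)^d}{d!}\le m2^{-L}\le\frac1{100}.
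$$
Here we used $d!\ge(d/e)^d$. The total variation distance between two Poisson processes is at most the $\ell_1$ distance between their intensities. The two observed processes are thus within $1/100$.

The number of observed points has mean $m$ and variance $m+m^2v\le2m$. By Chebyshev's inequality, it is below $n$ with probability at most $0.021$. Given $\mu_i$ and this number, the points in random order are independent draws from $Q_i$. Keeping the first $n$ shows that the $n$-sample laws are within $0.01+2(0.021)<1/10$.

The pair is therefore confusable. By (6) and $4\sqrt v\le n^{-1/2}$,
$$
\mathbb E\Phi(\mu_1)\le\mathbb E\Phi(\mu_0)+\gamma_n.\tag{7}
$$

It remains to bound the two expectations. Every $x$ in the support of $\lambda_1$ is at least $1/t$. We can thus obtain each $\Pi_{\lambda_1(x)/x}$ by thinning an independent $\Pi_{t\lambda_1(x)}$. By (4), the conditional mean of $\mu_1$ given the unthinned processes is their sum divided by $t$. This has the law of $\Pi_t/t$, so Jensen's inequality gives
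$$
\mathbb E\Phi(\mu_1)\ge\beta(t)/\sqrt t .
$$
For $\mu_0$, subadditivity and $\Phi(P)=0$ give
$$
\mathbb E\Phi(\mu_0)\le\sum_{x>0}x\,\mathbb E\Phi(\Pi_{\lambda_0(x)/x})=\sum_{x>0}\sqrt{x\lambda_0(x)}\;\beta\big(\lambda_0(x)/x\big).
$$
Every $x$ in this sum is at least $2/t$, so $\lambda_0(x)/x\le t/2$. Combining these bounds with (5) and (7) proves the lemma. ∎

### B.3 Solving the recursion

Write $b_k(P)=\mathbb E\Phi(\hat P_k)-\Phi(P)\ge0$.

**Lemma 3.** *For every $P$ and all $n,N\ge1$,*
$$
b_N(P)=\mathcal O\Big(\gamma_n+\max_{k\le\bar n}\sqrt{k/N}\,b_k(P)\Big),\qquad
b_N(P)=\mathcal O\Big(\ln^{5/2}(eN)\max_{k\le N}\sqrt{k/N}\,\gamma_k\Big).
$$

*Proof.* For $u\ge1$ and $k=\lfloor u\rfloor$, build $\Pi_u$ and $k\hat P_k$ from initial segments of one independent sequence. Then
$$
|\mathbb E\Phi(\Pi_u)-k\,b_k(P)|\le2\,\mathbb E|\mathrm{Poisson}(u)-k|\le4\sqrt u .
$$
It follows that
$$
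\sqrt N\,b_N(P)\le\beta(N)+4,\qquad\beta^*(\bar n)\le4+\max_{k\le\bar n}\sqrt k\,b_k(P).\tag{8}
$$

The first claim is trivial if $N\le\bar n$. Otherwise, put $t_j=2^jC_0\bar n$. Lemma 2 gives
$$
\beta^*(t_{j+1})\le(1+2^{-j/2})\beta^*(t_j)+\sqrt{t_{j+1}}\,\gamma_n .
$$
The product $\prod_j(1+2^{-j/2})$ converges and the additive terms grow geometrically. Stopping at the first $t_j\ge N$, which is $\mathcal O(N)$, we obtain $\beta^*(N)=\mathcal O(\beta^*(t_0)+\sqrt N\gamma_n)$. Since $\beta(u)/\sqrt u$ is nonincreasing, $\beta^*(t_0)\le\sqrt{C_0}\,\beta^*(\bar n)$. The first claim follows from (8) and $N^{-1/2}\le\gamma_n$.

For the second claim, put $l=\ln(eN)$, $\tau=C_0l^3$ and $A=\max_{k\le N}\sqrt k\gamma_k\ge1$. If $\tau\le t\le N$, apply Lemma 2 with $n=\lfloor t/\tau\rfloor$, which satisfies $C_0\bar n\le t/l^2$ and $t\le2\tau n$. If $t<\tau$, use $\beta(t)\le2\sqrt\tau$. Together these show that for all $t\le N$,
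$$
\beta^*(t)\le(1+1/l)\,\beta^*(t/2)+2\sqrt\tau A .
$$
Iterating $\lceil\log_2N\rceil\le2l$ times, and using $\beta^*(1)\le2$, gives $\beta^*(N)=\mathcal O(l^{5/2}A)$. Now apply (8). ∎

### B.4 Completing the proof

Consider an $n$-confusable pair, and let $\phi_i=\mathbb E\Phi(Q_i)$. Write $\mathbb E_i$ for expectation when the sample is drawn from $Q_i$. For every estimator $T$,
$$
\sum_{i=0,1}\mathbb E_i|T-\Phi(Q_i)|\ge\sum_{i=0,1}\mathbb E_i|T-\phi_i|-2n^{-1/2}\ge0.9\,|\phi_1-\phi_0|-2n^{-1/2}.
$$
Hence $\gamma_n\le4e_n$, and Lemma 3 gives both inequalities of Theorem 3.

Finally, suppose that $b_n=\Theta(n^{-\alpha})$ with $\alpha<1/2$. Take $N=\lceil K\bar n\rceil$ in the first inequality. The maximum on its right side is $\mathcal O(K^{\alpha-1/2}N^{-\alpha})$. For a large enough constant $K$, this term can be absorbed into the left side. We conclude that $e_n=\Omega(\bar n^{-\alpha})$. ∎

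## Appendix C. Proofs of Theorem 2 and Corollary 1

The first lemma turns uncertainty about a worst-case mean into a learning error.

**Lemma 4.** *Let $u:\mathcal Z\to[-3,3]$, $U(Q)=\sup_wQ_w[u]$ and $V(Q)=\inf_wQ_w[u]$. Let $Q_0,Q_1$ be random distributions whose $n$-sample laws are within total variation distance $1/10$. Let $I_i=[V_i,U_i]\subseteq[-3,3]$ be fixed intervals with $|U_1-U_0|\ge\delta>0$. Suppose that for each $i$, with probability at least $0.9$, both $|U(Q_i)-U_i|$ and $|V(Q_i)-V_i|$ are at most $\delta/160$. Then $\mathfrak M_n\ge\delta/1400$.*

*Proof.* For affine functions $a_k$ and an interval $I$, define
$$
R_I(k)=\max_{x\in I}\Big\{a_k(x)-\min_ja_j(x)\Big\},\qquad E_I(k)=R_I(k)-\min_jR_I(j).
$$
We choose at most three functions, with slopes in $\{-1,0,1\}$ and values in $[-6,6]$ on $[-3,3]$, such that
$$
\max\{E_{I_0}(k),E_{I_1}(k)\}\ge\delta/20\quad\text{for every }k.\tag{9}
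$$
Let $m_i$ and $r_i$ be the midpoint and half-length of $I_i$, and put $c=(m_0+m_1)/2$.

*Case 1: $|m_1-m_0|\ge\delta/10$.* Take $a_1(x)=x$ and $a_2(x)=c$. Then
$$
R_{I_i}(1)-R_{I_i}(2)=(U_i-c)_+-(c-V_i)_+ .
$$
This has the sign of $m_i-c$ and magnitude at least $|m_i-c|\ge\delta/20$. The signs for $i=0$ and $i=1$ are opposite, so (9) holds.

*Case 2: $|m_1-m_0|<\delta/10$.* Now $|r_1-r_0|\ge9\delta/10$. Take $a_1(x)=x-c$, $a_2(x)=c-x$ and $a_3(x)=r$, where $r=(r_0+r_1)/2$. Their minimum is $-|x-c|$, so
$$
R_{I_i}(1)=2(U_i-c)_+,\qquad R_{I_i}(2)=2(c-V_i)_+,\qquad R_{I_i}(3)=r+r_i+|m_i-c| .
$$
For $k=1,2$, the difference $R_{I_i}(3)-R_{I_i}(k)$ is thus within $3\delta/20$ of $r-r_i$. The two numbers $r-r_i$ have opposite signs and magnitude at least $9\delta/20$. Again (9) holds.

Give model $k$ the loss $(a_k(u(z))+6)/12\in[0,1]$. Since $a_k-\min_ja_j$ is convex, the worst-case regret of model $k$ under training distribution $Q$ is $R_{[V(Q),U(Q)]}(k)/12$. Moving the endpoints of $I$ by at most $\delta/160$ changes $E_I(k)$ by at most $\delta/40$.

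Let $\mathcal K=\{k:E_{I_0}(k)\ge\delta/20\}$. By the total variation bound, every learner $\hat k$ satisfies
$$
\mathbb P_0(\hat k\in\mathcal K)+\mathbb P_1(\hat k\notin\mathcal K)\ge0.9 .
$$
By (9), under one of the two priors its excess worst-case regret is at least $\delta/480$ with probability at least $0.45-0.1$. This proves the lemma. ∎

For DRO, the same argument applies with $R_I(k)=\max_{x\in I}a_k(x)$, $a_1(x)=x$ and $a_2(x)=(U_0+U_1)/2$. The rest of this appendix is unchanged.

### C.1 The parametric lower bound

Fix distinct points $z_0,z_1$. Let $Q_i$ be the deterministic distribution on $\{z_0,z_1\}$ with $Q_i(z_1)=\frac12+\frac{i}{20\sqrt n}$. By Pinsker's inequality, the $n$-sample laws are within $1/10$.

Take $u=\mathbf 1_{z_1}$ and $r=\sup_ww(z_1)/w(z_0)\in[1/B,B]$. A distribution on these two points with mass $p$ at $z_1$ has $U=pr/(pr+1-p)$. The derivative in $p$ is $r/(pr+1-p)^2\ge1/B$. Lemma 4 now gives
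$$
\mathfrak M_n=\Omega\big(1/(B\sqrt n)\big).\tag{10}
$$

### C.2 Reduction to a convex functional

Fix $P$ and $h:\mathcal Z\to[0,1]$. Put $\bar h=h-\rho_P(h)$ and $\tilde w=w/w(z_0)$, so that $1/B\le\tilde w\le B$. Define
$$
\Phi(Q)=\sup_{w\in\mathcal W}Q[\tilde w\bar h]/B .
$$
This functional has the form studied in Appendix B. Since $\rho_Q(h)-\rho_P(h)=\sup_wQ[\tilde w\bar h]/Q[\tilde w]$, we have $\Phi(P)=0$ and
$$
\Phi(Q)_+\le\big(\rho_Q(h)-\rho_P(h)\big)_+\le B^2\,\Phi(Q)_+ .
$$
Fixing a nearly optimal weight for $P$ shows that $\mathbb E\,\Phi(\hat P_N)_-\le N^{-1/2}$. Together with (F2), this yields
$$
\mathbb E\rho_{\hat P_N}(h)-\rho_P(h)\le B^2\big(b_N(P)+N^{-1/2}\big),\qquad b_k(P)\le\mathfrak C_k+B/\sqrt k.\tag{11}
$$

**Lemma 5.** *For this functional, $\gamma_n=\mathcal O(B^3\mathfrak M_n)$.*

*Proof.* Let $(Q_0,Q_1)$ be $n$-confusable, with $\phi_i=\mathbb E\Phi(Q_i)$ and $\Delta=\phi_1-\phi_0>0$. Let $p$ be the common mean of $Q_0(z_0)$ and $Q_1(z_0)$. Define
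$$
\kappa=-\frac{(\phi_0+\phi_1)/2+\bar h(z_0)/B}{1+p},\qquad u=\frac{\bar h}{B}+\kappa\mathbf 1_{z_0},\qquad Q'=\frac{Q+\delta_{z_0}}2 .
$$
Then $|\kappa|\le2$ and $|u|\le3$. Because $\tilde w(z_0)=1$ for every $w$,
$$
\Psi(Q):=2\sup_wQ'[\tilde wu]=\Phi(Q)+\frac{\bar h(z_0)}B+\kappa\,(1+Q(z_0)).
$$
The choice of $\kappa$ gives $\mathbb E\Psi(Q_0)=-\Delta/2$ and $\mathbb E\Psi(Q_1)=\Delta/2$.

Define $U$ and $V$ from $u$ as in Lemma 4, and put $U_i=\mathbb EU(Q_i')$ and $V_i=\mathbb EV(Q_i')$. As functions of $Q$, all of $\Psi(Q)$, $U(Q')$ and $V(Q')$ are $3B$-Lipschitz, the last two by (F1). By Markov's inequality, under either prior, all three are within $\eta=90B/\sqrt n$ of their means with probability at least $0.9$.

Suppose that $\Delta\ge800B\eta$. On these events, $\Psi(Q_1)\ge\Delta/4$ and $\Psi(Q_0)\le-\Delta/4$. Since $0<Q'[\tilde w]\le B$, it follows that $U(Q_1')\ge\Delta/(8B)$ and $U(Q_0')\le-\Delta/(8B)$. Therefore, with $\delta=\Delta/(5B)$,
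$$
U_1-U_0\ge\frac{\Delta}{4B}-2\eta\ge\delta\qquad\text{and}\qquad\eta\le\frac\delta{160}.
$$
A sample from $Q'$ can be simulated from a sample from $Q$ of the same size. Lemma 4 thus applies to $(Q_0',Q_1')$ and gives $\Delta=\mathcal O(B\mathfrak M_n)$.

If instead $\Delta<800B\eta$, then $\Delta=\mathcal O(B^2/\sqrt n)$. In both cases, (10) gives $n^{-1/2}+\Delta=\mathcal O(B^3\mathfrak M_n)$. ∎

### C.3 Completing the proofs

Inequality (1) is trivial for $N\le\bar n$. For $N>\bar n$, the first bound of Lemma 3, Lemma 5 and (11) give
$$
\mathbb E\rho_{\hat P_N}(h)-\rho_P(h)\le\mathcal O(B^2)\Big(B^3\mathfrak M_n+\max_{k\le\bar n}\sqrt{k/N}\,\mathfrak C_k+B/\sqrt N\Big).
$$
By (10), the last term in parentheses is $\mathcal O(B^2\mathfrak M_n)$. Taking the supremum over $P$ and $h$ proves (1). Inequality (2) follows in the same way from the second bound of Lemma 3. This proves Theorem 2. ∎

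We turn to Corollary 1. For the first statement, one direction is Theorem 1. For the other, let $N\to\infty$ in (1) and then let $n\to\infty$. In the second statement, (10) forces $\alpha\le1/2$. Hence $\sqrt{k/N}\,(D/k)^\alpha\le(D/N)^\alpha$ for $k\le N$, and (2) applies. The third statement follows from Theorem 1 and from (1) with $N=\lceil K\bar n\rceil$, exactly as in B.4. ∎

## Appendix D. Proofs for Section 5

*Proof of Proposition 1.* Fix $P$ and $h$, and let $\bar h=h-\rho_P(h)$, so that $\sup_wP[w\bar h]=0$. Put $Y=\sup_w\hat P_n[w\bar h]$. Since $w\ge1$, we have $\rho_{\hat P_n}(h)-\rho_P(h)\le Y_+$. Symmetrization and the contraction principle, with $|\bar h|\le1$, give
$$
\mathbb EY\le\mathbb E\sup_w(\hat P_n-P)[w\bar h]\le2\mathfrak R_n(\mathcal W).
$$
Fixing a nearly optimal weight gives $\mathbb EY_-\le B/\sqrt n$. This proves the first bound.

In Example 2, whatever the sample and the factor $w_0$, the supremum over $v$ in $Y$ is attained by the function $v^\star$ that equals $\Gamma$ where $\bar h>0$ and $1$ elsewhere. The same argument, applied to $\mathcal W_0$ with the fixed multiplier $v^\star\bar h\in[-\Gamma,\Gamma]$, proves the third bound.

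In Example 1, take any distribution of $x$, and let $y$ be uniform on two labels, independently of $x$. Let $h$ indicate one of these labels, and put $\sigma_i=2h(z_i)-1$. Then $\rho_P(h)=1/2$. With $X=\sup_w\frac1n\sum_i\sigma_iw(x_i)$,
$$
\rho_{\hat P_n}(h)-\frac12=\sup_w\frac{\frac1n\sum_i\sigma_iw(x_i)}{2\hat P_n[w]}\ge\frac{X_+}{2B}-\frac{X_-}2 .
$$
Fixing any one weight shows that $\mathbb EX_-\le B/\sqrt n$. Taking expectations, and then the supremum over the distribution of $x$, proves the second bound. ∎

Corollary 2 follows by substituting the first two bounds into Corollary 1. In its second statement, (10) absorbs the additive term $B^2/\sqrt n$.

## Appendix E. Proofs for Section 6

### E.1 Constructing a sufficient subclass

Fix $S$ with $|S|\le m$, and fix $h$. For each distribution $Q$ on $S$, choose once and for all a weight $w(Q)$ such that the functional
$$
\Psi_Q(R)=\rho_R(h)-R_{w(Q)}[h]
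$$
satisfies $\Psi_Q(Q)\le\epsilon$. By (F1), $\Psi_Q$ is $2B$-Lipschitz. By (F2) and the hypotheses of Theorem 4,
$$
|\mathbb E\Psi_Q(\hat R_n)-\Psi_Q(R)|\le2\epsilon\quad\text{for every distribution }R\text{ on }S,\tag{12}
$$
where $\hat R_n$ is the empirical distribution of $n$ draws from $R$.

Given a target $P$ on $S$, start with $Q$ uniform on $S$, and stop as soon as $\Psi_Q(P)\le6\epsilon$. If we have not stopped, (12) gives
$$
\mathbb E\Psi_Q(\hat P_n)-\mathbb E\Psi_Q(\hat Q_n)>\epsilon .
$$
Replace the draws from $Q$ by draws from $P$ one at a time. Some replacement raises the expectation by more than $\epsilon/n$. Hence there are $z_1,\dots,z_{n-1}\in S$ for which
$$
g(z)=n\,\Psi_Q\Big(\frac{\delta_{z_1}+\dots+\delta_{z_{n-1}}+\delta_z}{n}\Big)
$$
satisfies $P[g]-Q[g]>\epsilon$. The values of $g$ lie in an interval of length $4B$. Update $Q$ to $Q^+\propto Qe^{\eta g}$ with $\eta=\epsilon/(4B^2)$. By Hoeffding's lemma,
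$$
\mathrm{KL}(P\|Q^+)-\mathrm{KL}(P\|Q)=-\eta P[g]+\ln Q[e^{\eta g}]\le-\eta\epsilon+2\eta^2B^2=-\frac{\epsilon^2}{8B^2}.
$$
The initial divergence is at most $\ln m$, so the process stops after at most $T=\lfloor8B^2\epsilon^{-2}\ln m\rfloor$ updates.

Each update is determined by the current $Q$ and by $n-1$ points of $S$. The number of distributions reachable in at most $T$ updates is therefore at most $(T+1)m^{(n-1)T}\le m^{nT}$. Their weights $w(Q)$ form a $6\epsilon$-sufficient subclass. This proves the first claim of Theorem 4.

### E.2 The converse

Fix $P$ and $h$. Condition on the multiset of $2k$ samples, so that the first $k$ form a uniformly random half. Let $\mathcal V$ be an $\epsilon$-sufficient subclass for these points with $|\mathcal V|\le\mathcal N(\epsilon,2k)$. Then
$$
\rho_{\hat P_k}(h)-\rho_{\hat P_{2k}}(h)\le\epsilon+\max_{v\in\mathcal V}\big|(\hat P_k)_v[h]-(\hat P_{2k})_v[h]\big| .
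$$
By (3), each term in the maximum is at most the absolute value of an average of $k$ draws without replacement from a centered population in $[-B,B]$. By Hoeffding's inequality for sampling without replacement, this average is sub-Gaussian with variance proxy $B^2/k$. Thus
$$
\mathbb E\rho_{\hat P_k}(h)-\mathbb E\rho_{\hat P_{2k}}(h)\le\epsilon+B\sqrt{2\ln(2\mathcal N(\epsilon,2k))/k}.
$$
Since $\mathcal Z$ is countable, $\mathbb E\|\hat P_k-P\|_1\to0$. By (F1), $\mathbb E\rho_{\hat P_k}(h)\to\rho_P(h)$. Summing over $k=n,2n,4n,\dots$ completes the proof of Theorem 4. ∎

### E.3 Proof of Corollary 3

If $\mathfrak M_n$ decays polynomially, then so does $\mathfrak C_n$, by Corollary 1. The first part of Theorem 4 then applies with $n$ polynomial in $1/\epsilon$. When $\mathfrak M_n\le\sqrt{D/n}$ for all $n$, we may take $n=\widetilde{\mathcal O}(D/\epsilon^2)$, which gives the quantitative claim.

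Conversely, suppose that $\ln\mathcal N(\epsilon,m)\le A\epsilon^{-c}\ln^2m$. In the second part of Theorem 4, choose $\epsilon=k^{-1/(c+2)}$ in the term indexed by $k$. This gives $\mathfrak C_n=\mathcal O(n^{-1/(c+2)}\ln n)$, and Theorem 1 gives the same bound for $\mathfrak M_n$. ∎
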